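# Assembling a Network That Its Patches Do Not Determine

Claude

*Autonomous unpublished manuscript*

***Abstract*— The $G(n,p;q)$ random graph is obtained by closing at random the open triangles of a hidden Erdős–Rényi graph. Yartseva, Elbert Simões and Grossglauser showed that its anonymized egonets have a unique assembly once $np$ is a large multiple of $\log n$. We ask whether uniqueness, even approximate uniqueness, is needed to recover the network. It is not, and we find both thresholds.**

**Let $(npq)^2h(q)\sim\lambda\log n$, where $h$ is the binary entropy. For $\lambda>2$, every graph with the given egonets is close to the true one. For $\lambda<2$, some graph with exactly these egonets shares almost no edge with it. Nevertheless, almost all edges of the network, and of its hidden generator, can be recovered as soon as $\lambda>1$. For $\lambda<1$, no positive fraction can be recovered. The factor of two comes from the generator being undirected, and it disappears for a directed generator. The recovery threshold extends to edge-sampled egonets, with a mutual information in place of $h(q)$.**

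## I. Introduction

One way to publish a sensitive network is to release the egonet of each node with the names of the neighbors erased. Whether this hides anything depends on whether the egonets, or *patches*, can be put back together. The usual criterion is uniqueness: assembly is feasible if no other graph has the same patches. An adversary needs less. Most of the edges will do, and knowledge of how the network was formed may single out one assembly among many.

The study of graph assembly from neighborhoods was initiated by Mossel and Ross [11]. For Erdős–Rényi graphs, radius one was treated by Gaudio and Mossel [6] and by Huang and Tikhomirov [7], and larger radii in [8], [5], [1]. In that model all graphs with the observed patches are equally likely, so exact recovery amounts to uniqueness.

The closest work to ours is that of Yartseva, Elbert Simões and Grossglauser [17], who introduced the clustered model $G(n,p;q)$. They identify each edge by its *fingerprint*, the graph induced on the common neighbors of its ends. In the sparse regime, they obtain exact assembly when $npq^2\ge12\log n+\omega(1)$. When each patch retains its edges with probability $s$, they require $np\gg s^{-3}\log n$. Recent work on related closure models concerns clustering and local limits [2], [15]. We know of no earlier threshold for approximate assembly in any of these models.

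This paper asks: **can a network be recovered from patches that are equally the patches of a completely different network?**

### Main Results and Outline

We work with $np$ of order $\sqrt{\log n}$. The average degree is then of order $\log n$, against at least $\log^2n$ in [17]. Put

$$I=h(qs)-q\,h(s),\qquad \lambda=\lim_{n\to\infty}\frac{(npq)^2I}{\log n}.\tag{1}$$

Without noise, $s=1$ and $I=h(q)$. Our results are as follows.

| | $\lambda<1$ | $1<\lambda<2$ | $\lambda>2$ |
|---|---|---|---|
| Graphs with the same patches ($s=1$) | some are almost edge-disjoint from the truth | some are almost edge-disjoint from the truth | all are close to the truth |
| Recoverable fraction of edges | $o(1)$ | $1-o(1)$ | $1-o(1)$, in polynomial time |
| The same, with a directed generator | $o(1)$ | $o(1)$ | $1-o(1)$, in polynomial time |

The intuition is an information count. Each node $g$ generates a community on its hidden neighbors. Each member sees part of this community, and its view carries $(\lambda/2)\log n$ nats about it. Assigning a view to a community costs $\log n$ nats, which suggests the threshold $\lambda=2$. But membership is reciprocal: $u$ belongs to the community of $g$ exactly when $g$ belongs to that of $u$. Two views therefore pay for each hidden edge.

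Section II states the problem and Section III describes the patches. Section IV proves the threshold for uniqueness, and Section V the threshold for recovery.

Several tools are borrowed. Our adjacency test is a noisy version of the fingerprints of [17], [6]. Switching is a standard obstruction to assembly [11], [8], as is counting [6], [9]. Matching by joint typicality comes from database alignment [14]; see also [4]. Chen [1] counts alternating cycles of two half-edge pairings to assemble $G(n,p)$ from 2-neighborhoods, and we apply such a count to the unobserved generator. All-or-nothing transitions are known in sparse regression [13] and graph matching [16].

## II. Formal Statement of the Approximate Assembly Problem

Throughout, $q\in(0,1)$ and $s\in(0,1]$ are fixed, logarithms are natural, and the limit $\lambda$ in (1) exists and lies in $(0,\infty)$. We write

$$d=np,\qquad \alpha=\lambda/2,\qquad \Delta=\log n.$$

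Thus $d=\Theta(\sqrt{\log n})$. An event holds *w.h.p.* if its probability tends to 1.

*Definition 1 (Patches):* Let $G$ be a graph on $[n]$. The *link* of $v$ is the graph induced on the neighbors of $v$. The *patch* of $v$ keeps all nodes of the link and keeps each edge with probability $s$, independently over edges and over $v$. We observe, for each $v\in[n]$, its patch up to isomorphism.

This is the observation model of [17]. We omit the center of each egonet, since its edges carry no further information.

*Definition 2 (Twins and estimators):* A *twin* of $G$ is a graph on $[n]$ in which every node has the same link as in $G$, up to isomorphism. An *estimator* is a possibly randomized function of the observed patches and the parameters $n,p,q,s$.

We identify graphs with their edge sets when writing $|G|$, $G\cap G'$ and $G\triangle G'$.

## III. Communities and Views in the $G(n,p;q)$ Model

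Let $G_p\sim G(n,p)$ be the *generator*. The *members* of a node $g$ are its neighbors in $G_p$. Its *community* $C_g$ is a graph on these members in which each pair is an edge with probability $q$, independently of everything else. The graph $G\sim G(n,p;q)$ is the union of all communities.

### A. Structure of a Patch

The *incidence graph* $B$ is bipartite, with an edge from $v$ to a copy $g^*$ of $g$ whenever $v$ is a member of $g$. Call $g$ *separated* if $g^*$ lies on no cycle of $B$ of length at most 6. Call a node *tangled* if it is a member of some $g$ that is not separated.

*Lemma 3:* For any family of communities, the link of $v$ in their union is the disjoint union of its links in the separated communities containing it and its link in the union of the non-separated communities.

*Proof:* Let $g$ be separated. Two members of $g$ share no other community, as this would give a 4-cycle through $g^*$. Now let $xyz$ be a triangle with $xy\in C_g$. If $z$ were not a member of $g$, then $xz$ and $yz$ would come from two further communities, giving a 6-cycle through $g^*$. So the whole triangle lies in $C_g$. Thus the edges and triangles at $v$ split as claimed. ∎

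For a member $v$ of $g$, the *view* $X_{v,g}$ is the link of $v$ in $C_g$, with each edge kept independently with probability $s$. We call it a view *of* $g$, *held by* $v$. By Lemma 3, we may take the patch of each untangled node to be the disjoint union of the views it holds. Given $G_p$, the families $(C_g,(X_{v,g})_v)$ are independent over $g$.

A *piece* is a connected component of a patch. It is held by the center of that patch.

### B. Two Tests

In each proof we first choose $\beta\in(0,\alpha)$ with $\beta\ne1$, and then a small $\varepsilon\in(0,q/2)$. Let $k\ge 2$ be an integer with $(1-q^2s)^k\le\varepsilon q^2/100$, and put

$$m=\lfloor(q-\varepsilon)d\rfloor,\qquad t=\lceil2(k+1)d\rceil.$$

A *template* is a graph on $[t]$. Since $d^2=O(\log n)$, there are at most $n^K$ templates, for a constant $K$.

Let $\rho$ be the law of $(A,AS)$, where $A\sim\mathsf{Be}(q)$ and $S\sim\mathsf{Be}(s)$ are independent. The mutual information between its coordinates is $I$. Fix $\theta$ with

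$$q^2\cdot qs^2+(1-q^2)(qs)^2<\theta<qs^2.\tag{2}$$

*Definition 4 (Fitting and pointing):*

- A graph $X$ *fits* a template $T$ if there are a set $U$ of $m$ nodes of $X$ and an injection $\phi:U\to[t]$ with the following property. Over the pairs $xy$ in $U$, the empirical distribution of $(\mathbf 1\{\phi(x)\phi(y)\in T\},\mathbf 1\{xy\in X\})$ is within $\varepsilon$ of $\rho$ in each entry.
- A graph $X$ *points to* $X'$ if some node $x$ of $X$ has a neighborhood $U$, with $|U|\ge2$, and some injection $\phi:U\to V(X')$ maps at least $\theta\binom{|U|}2$ edges of $X[U]$ to edges of $X'$.

*Lemma 5:* If $\varepsilon$ is small enough, the following hold.

1) For large $n$, given any $G_p$ of maximum degree at most $\Delta$, any node $g$ and any template $T$, the probability that some view of $g$ fits $T$ is at most $n^{-\beta}$.
2) There is a constant integer $R$ such that, w.h.p., for every template $T$, at most $R\max(1,n^{1-\beta})$ nodes $g$ have a view $X_{v,g}$ that fits $T$.

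*Proof:* See Appendix VIII. ∎

### C. Typical Communities

Put $r=(R+1)k$.

*Definition 6 (Good and clean nodes):* A node $g$ is *good* if it is separated and has the following properties.

- **(P1)** It has between $d/2$ and $2d$ members. Each view of $g$ has between $(q-\varepsilon)d$ and $(q+\varepsilon)d$ nodes, and any $r$ or fewer of them have a common neighbor in the view.
- **(P2)** For each view $X$ of $g$ and each set $U$ of at least $m$ of its nodes, the empirical distribution of $(\mathbf 1\{xy\in C_g\},\mathbf 1\{xy\in X\})$ over the pairs in $U$ is within $\varepsilon/2$ of $\rho$ in each entry.
- **(P3)** The views of $g$ held by any $k$ distinct members together contain all but at most $\frac\varepsilon2\binom m2$ edges of $C_g$.
- **(P4)** Let $u\neq v$ be members. If $uv\in C_g$, then $X_{u,g}$ points to $X_{v,g}$, with $x=v$ and $\phi$ the identity. Otherwise $X_{u,g}$ does not point to $X_{v,g}$.

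A node is *clean* if all nodes within distance 2 of it in $G_p$, including itself, are good.

A quantity is *negligible* if it is at most $ne^{-cd}$ for a constant $c>0$. It is then $o(n)$, and it stays negligible when multiplied by any fixed power of $\Delta$.

*Lemma 7:* W.h.p., $G_p$ has maximum degree at most $\Delta$ and $(1+o(1))nd/2$ edges, at most $\Delta^5$ nodes are tangled, and the number of unclean nodes is negligible.

*Proof:* See Appendix IX. ∎

In particular, w.h.p. $G$ has maximum degree at most $\Delta^2$ and $|G|=\Theta(nd^2)$. Views of good nodes are connected, so the pieces held by a clean node are exactly the views it holds. If $g$ has at most $2d$ members, let $T_g$ be $C_g$, padded with isolated nodes to form a template. By (P2), all views of a good node $g$ fit $T_g$.

Put $\alpha_1=\alpha h(qs)/I$ and $\alpha_0=\alpha q h(s)/I$, so that $\alpha_1-\alpha_0=\alpha$. Properties (P1) and (P2) approximately fix the numbers of nodes, kept edges and deleted edges of a view. Hence, by Lemma 15, there is $\kappa=\kappa(\varepsilon)$, tending to 0 with $\varepsilon$, such that for large $n$:

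- **(V1)** The views of good nodes lie in a fixed set of at most $n^{\alpha_1+\kappa}$ isomorphism types.
- **(V2)** Given $C_g$, any particular value of $X_{v,g}$ consistent with (P1) and (P2) has probability $s^{\#\text{kept}}(1-s)^{\#\text{deleted}}\le n^{-\alpha_0+\kappa}$.

### D. Half-Edges

Let each node order its neighbors in $G_p$ uniformly at random. The degree sequence $\mathbf d$ determines a set $H$ of $N=2|G_p|$ half-edges, and $G_p$ becomes a perfect matching $\sigma$ of $H$, viewed as an involution. Let $o(e)$ be the node owning $e$.

We think of $e$ as a *seat* in the community of $o(e)$, occupied by $o(\sigma e)$. We regard $C_g$ as a graph on the seats of $g$, and write $X_e$ for the view from seat $e$. Every outcome $\omega=(\mathbf d,\sigma,C,X)$ satisfies

$$\mathbb P(\omega)\le p^{N/2}\,\prod_g\mathbb P(C_g\mid\mathbf d)\prod_{e\in H}\mathbb P(X_e\mid C_{o(e)}).\tag{3}$$

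The two products form a probability distribution on $(C,X)$ that depends on $\mathbf d$ but not on $\sigma$. When $N\sim nd$, we have $p^{N/2}=n^{-N/2+o(N)}$, and factors $n^{O(n)}$ and $2^{O(N)}$ are $n^{o(N)}$.

## IV. Uniqueness of Assembly for Noiseless Egonets

*Theorem 8:* Let $s=1$.

1) If $\lambda<2$, then w.h.p. $G$ has a twin $G'$ with $|G\cap G'|=o(|G|)$.
2) If $\lambda>2$, then w.h.p. every twin $G'$ satisfies $|G\triangle G'|=o(|G|)$.

A twin has as many edges as $G$. It need not be a union of communities.

### A. Exchanging Seats

*Proof:* [Theorem 8, part 1] Choose $\varepsilon$ so that $\eta=(1-\alpha-\kappa)/2$ is positive. Call a seat $e$ of a good node *common* if at least $n^\eta$ seats of good nodes have a view isomorphic to $X_e$. Here $\alpha_1=\alpha$, so by (V1) at most $n^{1-\eta}$ seats of good nodes are not common.

A *seating* $\pi:H\to[n]$ assigns distinct nodes to the seats of each community. It defines a union graph $G_\pi$ and an incidence graph $B_\pi$. The true seating gives $G$ and $B$.

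A *swap* exchanges the occupants $u,u'$ of seats $e,e'$ of good nodes $g,g'$. It is allowed if $X_e\cong X_{e'}$ and the distance from $g^*$ to $g'^*$ in $B_\pi\cup B$ exceeds 10.

Swaps preserve the degrees of the incidence graph. By induction, they also preserve its cycles of length at most 6. Indeed, no such cycle is destroyed, because $g$ and $g'$ are separated. By the distance condition, a new one would have to use both new edges and an old path from $u$ to $g^*$. That path and the deleted edge $ug^*$ would have formed a short cycle through $g^*$.

In a swap, $u$ and $u'$ trade isomorphic views. By Lemma 3, every seating reachable from the true one therefore gives a twin. Choose a reachable $\pi$ minimizing $|G_\pi\cap G|$.

Suppose that an edge of $G_\pi\cap G$ comes from the community of a good node $g$ and has an end $u$ in a common seat $e$ of $g$. Degrees in $B_\pi\cup B$ are at most $2\Delta$, so one of the $n^\eta$ seats with the same view is far enough away for a swap. This swap deletes the edge. Each edge it creates joins two nodes at distance more than 2 in $B$, and so is not in $G$. This contradicts minimality.

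Thus every edge of $G_\pi\cap G$ comes from a node that is not good or from a seat that is not common. The number of such edges is negligible. ∎

### B. Coherent Sets of Pieces

In this subsection $s$ is arbitrary and $1<\beta<\alpha$.

Take $k$ pieces with at most $2d$ nodes each. An *overlay* of them is a template obtained by injecting each into $[t]$ and taking the union of the images. They have at most $t^{2dk}=n^{o(1)}$ overlays. A set $S$ of $r$ such pieces is *coherent* if every $k$ of them have an overlay that all pieces of $S$ fit.

A piece held by an untangled node $v$ is a component of some view $X_{v,g}$, and we call $g$ its *origin*. Pieces held by tangled nodes have origin $\star$. An origin $z$ *attracts* a node $g\ne z$ if a view of $g$ fits an overlay of $k$ pieces of origin $z$. A node is *quiet* if it neither attracts nor is attracted. A node $u$ is *regular* if every $g$ having $u$ as a member is clean and quiet. Regular nodes are untangled, and their pieces are the views they hold.

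*Lemma 9:* W.h.p., the following hold.

1) The number of irregular nodes is negligible.
2) If a coherent set contains a piece with quiet origin $g$, then all its pieces have origin $g$ or $\star$.
3) Any $r$ views of a clean node form a coherent set.

*Proof:* A node $z$ is the origin of at most $\Delta^2$ pieces, which have $n^{o(1)}$ overlays in all. Given $G_p$, these overlays are independent of the views of any $g\ne z$. By Lemma 5(1), the expected number of attracting pairs of nodes is at most $n^{2-\beta+o(1)}$. The origin $\star$ has at most $\Delta^7$ pieces, so by Lemma 5(2) it attracts $n^{o(1)}$ nodes. As $\beta>1$, Markov's inequality and Lemma 7 give the first statement.

All pieces of a coherent set fit one template. If a piece fits a template, so does the view containing it. By Lemma 5(2), the set has at most $R+1$ origins, so $k$ of its pieces share an origin $z$. This $z$ attracts every other origin in the set except $\star$. Since $g$ is not attracted, $z=g$. Since $g$ attracts no node, the second statement follows.

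Finally, the views of a clean node $g$ are pieces. Overlay any $k$ of them in their true positions inside $T_g$. By (P3), the result differs from $T_g$ in at most $\frac\varepsilon2\binom m2$ edges. By (P2), every view of $g$ fits it. ∎

### C. Every Twin Is Close to the True Graph

*Proof:* [Theorem 8, part 2] Assume the conclusions of Lemmas 7 and 9, and let $G'$ be any twin. Fix isomorphisms of the links, so that pieces are identified with components of links of $G'$.

The maximum degree of $G'$ is at most $\Delta^2$. Hence, for all but a negligible number of edges $uv\in G'$, the node $u$ and all its neighbors in $G'$ are regular. We show that each such edge lies in $G$. This suffices because $|G'|=|G|$.

Apply (P1) to the piece of $u$ containing $v$. It shows that $uv$ extends to an $r$-clique $Q$ of $G'$, all of whose nodes are regular. For $w\in Q$, let $P_w$ be the component of the $G'$-link of $w$ containing $Q\setminus\{w\}$. We claim that these $r$ pieces are coherent.

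Take distinct $w_1,\dots,w_k\in Q$. The union of the $P_{w_i}$ is a subgraph of $G'$ with at most $2kd$ nodes. Inject it into $[t]$ to obtain an overlay $T$. For $w\in Q$, extend the injection to $P_w$ using the spare nodes of $[t]$. As $P_w$ is an induced subgraph of $G'$, the graph induced by $T$ on its nodes is a subgraph of $P_w$.

If $w$ is one of the $w_i$, this subgraph is all of $P_w$. Otherwise, $w_1,\dots,w_k$ are nodes of $P_w$, which is isomorphic to a noiseless view of a good node. By (P3), all but $\frac\varepsilon2\binom m2$ edges of $P_w$ form a triangle with some $w_i$. Such an edge lies in the $G'$-link of $w_i$, in the same component as $w$, and hence in $P_{w_i}$. In both cases (P2) shows that $P_w$ fits $T$. This proves the claim.

By Lemma 9(2), $P_u$ and $P_v$ are the pieces $X_{u,g}$ and $X_{v,g}$ for a single good $g$. Let $U$ be the neighborhood of $v$ in $P_u$. By the first half of (P4), every neighborhood in this view has at least two nodes and edge density at least $\theta$. Moreover, $G'[U]$ is a subgraph of $P_v$. So $P_u$ points to $P_v$, and the second half of (P4) gives $uv\in C_g$. ∎

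*Remark 1:* Uniqueness of fingerprints does not reach this threshold. Almost all fingerprints have $(q^2+o(1))d$ nodes and density $q+o(1)$, and there are only $n^{q^2\lambda/2+o(1)}$ such graphs. For $\lambda<2/q^2$, almost every edge therefore shares its fingerprint with another.

## V. Recovery from Noiseless and Noisy Egonets

We now state our main result. It holds for every fixed $s\in(0,1]$.

*Theorem 10:*

1) If $\lambda>1$, there is an estimator $(\hat G,\hat G_p)$ such that, w.h.p.,
$$|\hat G\triangle G|=o(|G|)\quad\text{and}\quad|\hat G_p\triangle G_p|=o(|G_p|).$$
2) Let $\lambda<1$ and $0<\gamma<1-\lambda$. If an estimator outputs a set $F$ of at most $n^{2-\lambda-\gamma}$ pairs of nodes, then, w.h.p.,
$$|F\cap G|=o(|G|)\quad\text{and}\quad|F\cap G_p|=o(|G_p|).$$

Since $|G|=n^{1+o(1)}$, part 2 allows the estimator polynomially many guesses per true edge.

### A. The Pairing Algorithm

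A *proposal* consists of a template $T'_v$ for each node $v$ and a collection of disjoint pairs of pieces. The pieces in each pair must have distinct holders $u$ and $g$. The piece held by $u$ must fit $T'_g$, and the piece held by $g$ must fit $T'_u$.

The *pairing algorithm* has three steps.

1) Find a proposal with as many pairs as possible.
2) For each pair, join its two holders in $\hat G_p$.
3) For each $g$, consider the pieces paired with a piece held by $g$. Whenever one of them points to another with a different holder, join their holders in $\hat G$.

The analysis rests on a count of pairs of matchings.

*Lemma 11:* Let $|H|=N$, $Z\subseteq H$ and $b\ge1$. For each $e\notin Z$, let $A_e\subseteq H$ have size at most $b$. Consider the pairs $(\sigma,\sigma')$ of perfect matchings of $H$ whose union has $j$ components and which satisfy $\sigma\sigma'(e)\in A_e$ for all $e\notin Z$. Their number is at most

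$$2^NN^{|Z|+j}\,b^{N-2j}.$$

*Proof:* Put $\tau=\sigma\sigma'$. Each component of the union is a common pair or an alternating cycle. It splits into two cycles of $\tau$, which $\sigma$ exchanges. So $\tau$ has $2j$ cycles, counting fixed points.

Describe $\tau$ one cycle at a time, starting each at the least unused element. There are at most $2^N$ ways to say which steps close a cycle. Each of the other $N-2j$ steps has at most $b$ choices, or at most $N$ if it starts in $Z$.

Finally, $\sigma\tau\sigma=\tau^{-1}$, so $\sigma(\tau^ie)=\tau^{-i}(\sigma e)$. Given $\tau$, one value of $\sigma$ determines $\sigma$ on a whole component. This leaves at most $N^j$ choices of $\sigma$, and then $\sigma'=\sigma\tau$. ∎

*Proof:* [Theorem 10, part 1] Choose $1/2<\beta<\min(\alpha,1)$, and work on the events of Lemmas 5(2) and 7.

One proposal uses $T'_g=T_g$ at clean nodes, and pairs $X_{u,g}$ with $X_{g,u}$ for every edge $ug\in G_p$ with clean ends. It has $N/2$ pairs, less a negligible number. Unclean nodes hold a negligible number of pieces. So the chosen proposal also has $N/2$ pairs with clean holders, less a negligible number.

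If $a$ is a half-edge of a clean node, identify $a$ with the piece $X_{\sigma a}$ held by that node. The chosen pairs with clean holders become a partial matching of $H$, missing a set $Z$ with $|Z|\le n$. Extend it arbitrarily to a perfect matching $\sigma'$.

For $e\notin Z$, the piece paired with $e$ is $X_{\sigma\sigma'e}$, and it fits $T'_{o(e)}$. Thus

$$\sigma\sigma'(e)\in A_e:=\{f\in H: X_f\text{ fits }T'_{o(e)}\},\qquad |A_e|\le b:=\Delta Rn^{1-\beta}.$$

The sets $A_e$ are determined by $\mathbf d$, $X$ and the templates, without reference to $\sigma$.

Fix $\delta>0$, and suppose that $\sigma$ and $\sigma'$ differ on at least $\delta N$ half-edges. Every component of their union other than a common pair has at least four elements, so $N-2j\ge\delta N/2$.

We sum (3) over the outcomes for which this can happen. The choices of $\mathbf d$, the templates, $Z$ and $j$ number at most $n^n\cdot n^{Kn}\cdot2^N\cdot N=n^{o(N)}$. For each of them and each $(C,X)$, Lemma 11 bounds the number of possible $\sigma$. The weights of $(C,X)$ sum to at most 1. The total probability is therefore at most

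$$\max_{N,j}\; n^{-N/2+j+(1-\beta)(N-2j)+o(N)}=\max_{N,j}\; n^{-(\beta-1/2)(N-2j)+o(N)}=o(1).$$

Hence, w.h.p., $\sigma'$ and $\sigma$ agree on all but $o(N)$ half-edges. This proves the claim about $\hat G_p$.

For $\hat G$, compare the edges created at $g$ in step 3 with $C_g$. An unclean $g$ causes $O(\Delta^4)$ errors. A clean $g$ holds at most $2d$ pieces. The partners of the correctly paired ones are views of $g$, and by (P4) all decisions among them are correct. Each other piece held by $g$ accounts for at most $4d$ errors. The total is $o(Nd)=o(|G|)$. ∎

### B. Impossibility Below the Threshold

We show that a successful list $F$ would give too short a description of the outcome.

*Proof:* [Theorem 10, part 2] Our bounds are uniform over deterministic estimators, so we may assume the estimator is deterministic. Fix $\delta>0$. Choose $\beta<\alpha<1/2$ and then $\varepsilon$ so that

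$$\alpha-\beta+2\kappa+\varepsilon/2<\gamma\delta/8.\tag{4}$$

*Compatible half-edges.* Let $Y_a$ be the isomorphism type of $X_{\sigma a}$. Call half-edges $a,e$ *compatible* if their owners have at most $2d$ members each, $Y_a$ fits $T_{o(e)}$, and $Y_e$ fits $T_{o(a)}$. Every pair of $\sigma$ between good nodes is compatible.

Condition on $(\mathbf d,\sigma)$, with maximum degree at most $\Delta$. For a fixed $e$, the nodes $o(a),o(\sigma a),o(e),o(\sigma e)$ are distinct for all but $4\Delta$ choices of $a$. Their communities and views are then independent, so by Lemma 5(1) compatibility has probability at most $n^{-2\beta}$. Thus $e$ has at most $n^{1-2\beta+o(1)}$ compatible partners in expectation. By Markov's inequality, w.h.p. all but $n^{1-\varepsilon/2}$ half-edges have at most $n^{1-2\beta+\varepsilon}$ of them.

Let $\mathcal E$ be the event that this bound and the conclusions of Lemma 7 hold, and that

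$$|F\cap G|\ge\delta nd^2\quad\text{or}\quad|F\cap G_p|\ge\delta nd.$$

It suffices to prove $\mathbb P(\mathcal E)\to0$.

*Anchors.* Call a node *light* if it lies in at most $n^{1-\lambda-\gamma/2}$ pairs of $F$. At most $2n^{1-\gamma/2}$ nodes are not light. Given an *anchor* $v_g\in[n]$ for each $g$, say that a half-edge $e$ of $g$ is *guessed* if $v_g$ is light and $\{v_g,o(\sigma e)\}\in F$.

On $\mathcal E$, some choice of anchors makes at least $\delta N/2$ half-edges guessed. If $|F\cap G_p|\ge\delta nd$, take $v_g=g$. Otherwise, for each good $g$, let $F_g$ consist of the edges of $F\cap C_g$ with light ends, and let $v_g$ have maximum degree in $F_g$. This degree is at least $|F_g|/d$, and $\sum_g|F_g|\ge(\delta-o(1))nd^2$. In either case, at least $\delta N/4$ pairs of $\sigma$ contain a guessed half-edge.

*Counting outcomes.* For a given $N$, every outcome $\omega$ that can occur on $\mathcal E$ is described in four steps.

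1) Give $\mathbf d$, the set of good nodes, the graphs $C_g$ on their seats, and the anchors. A good community has at most $2^{2d^2}$ values. Each of the negligibly many others has at most $2^{\Delta^2}$. This step has $n^{O(n)}=n^{o(N)}$ choices.

2) Give all types $Y_a$, indicating which are views of good nodes, and give the patches of the tangled nodes. By (V1), there are at most $n^{(\alpha_1+\kappa)N+o(N)}$ choices. The data so far determine all patches, the set $F$, and the compatibility relation.

3) Mark one half-edge in each pair of $\sigma$, a guessed one where possible, and give its partner. A guessed half-edge has at most $\Delta n^{1-\lambda-\gamma/2}$ possible partners. With negligibly many exceptions, the partner of any other marked half-edge lies in a compatibility list of size at most $n^{1-2\beta+\varepsilon}$. Each exception has at most $N$ choices, and the marks and cases cost a factor $4^N$. Since $\lambda>2\beta$, this step has at most
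$$n^{(1-2\beta+\varepsilon)N/2-\gamma\delta N/8+o(N)}$$
choices.

4) Give the labeled views $X_e$. Their node sets and isomorphism types are already known. A view of a good node has at most $\lfloor2d\rfloor!=n^{o(1)}$ labelings, and each other view has at most $\lfloor\Delta\rfloor!$. This step has $n^{o(N)}$ choices.

By (3) and (V2), each such outcome has probability at most $n^{-N/2-(\alpha_0-\kappa)N+o(N)}$. Multiplying these bounds and summing over $N\sim nd$ gives

$$\mathbb P(\mathcal E)\le n^{(\alpha-\beta+2\kappa+\varepsilon/2-\gamma\delta/8+o(1))\,nd}.$$

This tends to 0 by (4). ∎

### C. A Polynomial-Time Algorithm

The pairing algorithm searches exponentially many proposals. Above the uniqueness threshold, coherent sets give a faster method.

The *overlay algorithm* lists all coherent sets. It joins two distinct nodes whenever they hold pieces that lie in a common coherent set, with one pointing to the other. It then deletes all edges at nodes of degree greater than $\Delta^6$.

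*Theorem 12:* If $\lambda>2$, the overlay algorithm runs in polynomial time, and w.h.p. its output satisfies $|\hat G\triangle G|=o(|G|)$.

*Proof:* There are at most $n^2$ pieces, and $r$ is constant. On pieces with at most $2d$ nodes, each test takes time $e^{O(d\log d)}=n^{o(1)}$.

By Lemma 9 and (P4), before the deletion step a regular node is joined to all its true neighbors, and otherwise only to tangled nodes. Its degree is at most $\Delta^2+\Delta^5\le\Delta^6$. The output is therefore correct on every pair of regular nodes. The other nodes are negligible in number and have degree at most $\Delta^6$ in both $G$ and $\hat G$. ∎

### D. The Role of Reciprocity

In the *directed model*, each $v\neq g$ is a member of $g$ with probability $p$, independently over ordered pairs $(v,g)$. Communities and patches are formed as before. This is a version of the random overlapping communities model [12]. Community sizes, and the number of communities containing a node, have the same laws as in $G(n,p;q)$.

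*Proposition 13:* In the directed model, Theorem 12 still holds. If $\lambda<2$ and $0<\gamma<1-\lambda/2$, then any estimator that outputs at most $n^{2-\lambda/2-\gamma}$ pairs finds, w.h.p., only $o(|G|)$ edges of $G$.

*Proof:* Let $G_p$ now join each node to its members, and let $N\sim nd$ count memberships. The proofs of Lemmas 3, 5, 7 and 9 and of Theorem 12 apply when we condition on the member sets instead of $G_p$. The only change in the statements is that $|G_p|\sim nd$.

For the second claim, follow Section V-B with $\beta<\alpha<1$. The sequence $\mathbf d$ now records in-degrees and out-degrees, and $\sigma$ is a bijection from the $N$ seats to the $N$ memberships. The factor $p^{N/2}$ in (3) becomes $p^N$. Define light nodes by the bound $n^{1-\alpha-\gamma/2}$. As before, $|F\cap G|\ge\delta nd^2$ yields at least $\delta N/2$ guessed seats.

Only step 3 changes: we give $\sigma e$ for every seat $e$. If $o(e)$ is good, then $Y_{\sigma e}$ fits $T_{o(e)}$, which leaves at most $\Delta Rn^{1-\beta}$ choices by Lemma 5(2). A guessed seat has at most $\Delta n^{1-\alpha-\gamma/2}$ choices. The resulting probability bound is

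$$n^{(\alpha-\beta+2\kappa-\gamma\delta/4+o(1))\,nd},$$

which tends to 0 for $\beta$ close to $\alpha$ and $\varepsilon$ small. ∎

## VI. Discussion

Recovery of $G(n,p;q)$ from its egonets passes from nothing to almost everything at average degree $(np)^2q\sim\log n/(qI)$. Without noise, approximate uniqueness of the assembly requires twice this degree.

Between the two thresholds, the publisher of the patches can exhibit a second network that has exactly the same patches and almost none of the same edges. An adversary who knows the model still recovers almost every edge. The existence of very different assemblies is therefore not an information-theoretic guarantee of privacy.

We do not know whether recovery is possible in polynomial time for $1<\lambda<2$. Proposition 13 shows that any method in this range must exploit reciprocity, but it is not a hardness result. We also leave open the critical values $\lambda=1$ and $\lambda=2$, and the regimes in which $q$ or $s$ tends to 0.

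# Appendix

## VII. Useful Results

Besides the Chernoff bound for binomial variables, we use two standard facts.

*Lemma 14:* [Bounded differences [10]] Let $f$ be a function of independent variables, and suppose that changing the $i$th variable changes $f$ by at most $c_i$. Then

$$\mathbb P(|f-\mathbb Ef|\ge x)\le2\exp\Big(-2x^2\Big/\sum_ic_i^2\Big).$$

*Lemma 15:* [Method of types [3, Ch. 2]] We have $\binom Mj\le e^{Mh(j/M)}$. Moreover, fix $a\in\{0,1\}^M$, and let $Z_1,\dots,Z_M$ be independent $\mathsf{Be}(z)$ variables. The pairs $(a_i,Z_i)$ have a given empirical distribution $\nu$ with probability at most

$$\exp\big(-M\,D(\nu\,\|\,\nu_1\otimes\mathsf{Be}(z))\big),$$

where $\nu_1$ is the first marginal of $\nu$ and $D$ is relative entropy.

## VIII. Proof of Lemma 5

*Proof:* Fix a member $v$ of $g$, and condition on the node set of $X_{v,g}$. The edges of this view are then independent with probability $qs$. There are at most $(\Delta t)^m=n^{o(1)}$ choices of $(U,\phi)$. With $M=\binom m2$, there are at most $(M+1)^4$ empirical distributions.

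Since $0<qs<1$, the function $\nu\mapsto D(\nu\,\|\,\nu_1\otimes\mathsf{Be}(qs))$ is continuous. It equals $I$ at $\rho$. Its minimum $I_\varepsilon$ over distributions within $\varepsilon$ of $\rho$ therefore tends to $I$ as $\varepsilon\to0$. By Lemma 15 and a union bound over the at most $\Delta$ members, some view of $g$ fits $T$ with probability at most

$$n^{o(1)}e^{-MI_\varepsilon}=n^{-\alpha(1-\varepsilon/q)^2I_\varepsilon/I+o(1)}.$$

For small $\varepsilon$ this is at most $n^{-\beta}$.

For the second statement, the maximum degree of $G_p$ exceeds $\Delta$ with probability at most $n(ed/\Delta)^\Delta=o(1)$. Given any other $G_p$, the events just considered are independent over $g$. At least $j$ of them occur with probability at most $(en^{1-\beta}/j)^j$. If $\beta<1$, take $j=\lceil e^2n^{1-\beta}\rceil$. If $\beta>1$, take a constant $j>K/(\beta-1)$. In both cases the bound is $o(n^{-K})$, and we sum over the templates. ∎

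## IX. Proof of Lemma 7

*Proof:* The maximum degree was bounded above, and the number of edges follows from the Chernoff bound.

A cycle of $B$ of length at most 6 projects to a closed non-backtracking walk in $G_p$. The graph traced by this walk has at most six edges, and at least as many edges as nodes. So the expected number of such cycles is $O(d^6)=O(\Delta^3)$. W.h.p., at most $\Delta^4$ nodes are not separated, and at most $\Delta^5$ are tangled.

It remains to show that a fixed $g$ violates (P1)–(P4) with probability $e^{-\Omega(d)}$. Markov's inequality and the degree bound then show that the number of unclean nodes is negligible.

Let $\eta>0$ be a sufficiently small constant. Outside an event of probability $e^{-\Omega(d)}$, the number of members of $g$ is within $\eta d$ of $d$. Condition on such a set of members. Union bounds over tuples of members of bounded length cost only a factor $d^{O(1)}$.

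*(P1).* The sizes of the views follow from the Chernoff bound. Fix $v$ and at most $r$ nodes of its view. Each further member is a common neighbor of these nodes in the view with probability at least $q(qs)^r$, independently. So none is with probability $e^{-\Omega(d)}$.

*(P2).* Given the node set of a view, the pairs of indicators are independent with law $\rho$. Each $U$ fails with probability $e^{-\Omega(d^2)}$, and there are at most $2^{2d}$ sets $U$.

*(P3).* Fix members $w_1,\dots,w_k$. At most $2kd$ edges meet them. Any other edge of $C_g$ is missed by all $k$ views with probability $(1-q^2s)^k$. The expected number of these missed edges is thus at most $\varepsilon q^2d^2/50$, whereas $\frac\varepsilon2\binom m2\ge\varepsilon q^2d^2/18$ for large $n$.

Apply Lemma 14 with one variable for each other member, recording its adjacencies to the $w_i$, and one variable for each pair of other members, recording its edge and sampling indicators. The former change the count by at most $2d$, and the latter by at most 1. Hence $\sum c_i^2=O(d^3)$, and a deviation of order $d^2$ has probability $e^{-\Omega(d)}$.

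*(P4).* Fix members $u\ne v$ and a node $x$ of $X_{u,g}$. Condition on the status in $C_g$ of all pairs meeting $\{u,v,x\}$, and on the neighborhood $U$ of $x$ in $X_{u,g}$. Outside an event of probability $e^{-\Omega(d)}$, we have $|U|\ge q^2sd/2$ and, if $x\ne v$, at most $(q+\eta)|U|$ nodes of $U$ are adjacent to $v$ in $C_g$.

Suppose that $uv\in C_g$ and $x=v$. Then $U\subseteq V(X_{v,g})$. Each pair in $U$ is an edge of both views with probability $qs^2>\theta$, independently. So the identity map fails with probability $e^{-\Omega(d^2)}$.

Suppose instead that $uv\notin C_g$, so that $x\ne v$. Then $U$ avoids $u,v,x$, and $V(X_{v,g})$ avoids $u,v$. Fix an injection $\phi:U\to V(X_{v,g})$, and count the edges of $X_{u,g}[U]$ that it maps to edges of $X_{v,g}$. Set aside the at most $|U|$ pairs whose image contains $x$.

A pair mapped to itself contributes with probability $qs^2$. Both its nodes are adjacent to $v$, so such pairs form a fraction at most $(q+\eta)^2$ of all pairs. Every other pair contributes with probability $(qs)^2$. By (2), for small $\eta$ the expected count is at most $\theta\binom{|U|}2-\Omega(d^2)$.

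The edge and sampling indicators of one pair affect at most two terms of the count. By Lemma 14, the count reaches $\theta\binom{|U|}2$ with probability $e^{-\Omega(d^2)}$. A union bound over the $e^{O(d\log d)}$ injections completes the proof. ∎
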